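# Identification, Estimation and Validation of Ratio-based Conditional Average Treatment Effects under Arbitrary Treatment Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Registries are large enough for studying who benefits from a treatment, but the treatment is chosen by a physician who sees more than the analyst does. For a recurrent outcome such as multiple sclerosis relapse, the choice responds both to the recorded number of earlier events and to unrecorded disease activity. Covariate adjustment and before–after comparison are then both biased, and can create spurious heterogeneity that survives independent validation. We prove that the ratio-based conditional average treatment effect (CATE) is nevertheless identified. Suppose that counts are Poisson given a scalar latent activity, and that each of two treatments transforms the event rate by an unknown increasing function. Then one baseline count identifies both functions, and the assignment mechanism itself, for every mechanism satisfying positivity. No instrument, rank condition or model for the latent distribution is needed. The statement is false for three treatments. With two baseline counts and a completeness condition, it extends to fluctuating activity. When treatments act proportionally, we give a doubly robust contrast regression and a validation curve that use no propensity score, and an estimator that is $\sqrt n$-consistent under every assignment mechanism. We also find the minimax rates, which are $n^{-1/4}$ when sicker patients are more likely to be treated and $(\log\log n/\log n)^{1/2}$ when assignment is unrestricted.

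## 1 Introduction

Let $Y^{(r)}$ be the number of events that a patient would have under treatment $r\in\{0,1\}$, and let $Z$ be baseline covariates. Yadlowsky et al. (2021) showed how to estimate and validate the ratio-based CATE

$$D(z)=\frac{E(Y^{(1)}\mid Z=z)}{E(Y^{(0)}\mid Z=z)}$$

from observational data. Their central concern is that confounding can imitate a treatment–covariate interaction. Their methods remove this artifact when all confounders are recorded. For protection against unrecorded confounders they recommend validation in an external randomized trial, although the small size of trials was the reason for turning to registries.

In this paper we show that the registry itself can protect against the most important unrecorded confounder, the patient's underlying disease activity. Our main result (Theorem 1) is that pre-treatment counts identify $D(z)$ nonparametrically, however treatment depends on that activity and on those counts. The conclusion has no exceptional set of assignment mechanisms. We then construct estimators (Theorems 2 and 3) and a validation curve, and determine the best possible uniform accuracy (Theorem 4).

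### 1.1 A motivating example

Yadlowsky et al. compared two multiple sclerosis drugs in the NeuroTransData registry. Two of their four significant effect modifiers were counts of relapses before therapy. Such a count is a noisy measurement of disease activity, about which the physician also learns from imaging and examination. It is also a direct cause of treatment, because a relapse prompts a change of drug. This double role raises three questions:

1. Is the CATE identified when treatment depends on both the activity and the count?
2. Can we estimate and validate a CATE score without modeling this dependence?
3. How much accuracy do we lose by giving up unconfoundedness?

### 1.2 Related Approaches

Most methods allow only one of the two dependences. If assignment depends on the count alone, one can adjust for it. Robbins and Zhang (1991) and Eckles et al. (2020) handle even deterministic rules of this kind by exploiting a known noise distribution. If assignment depends on the activity alone, one can use fixed-effects Poisson regression (Hausman et al., 1984) or the prior event rate ratio (Tannen et al., 2009). Such methods are biased when baseline outcomes influence treatment (Uddin et al., 2015; Ghanem et al., 2022). The two kinds of analysis can give bracketing answers (Ding and Li, 2019).

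Changes-in-changes (Athey and Imbens, 2006) uses monotone outcome functions, as we do, but requires the latent distribution within each arm to be stable over time. Identification from one proxy with a known error distribution (Kuroki and Pearl, 2014; Vollmer et al., 2026) requires the proxy to be independent of treatment given the confounder. Methods that let a proxy affect treatment use further proxies that do not (Miao et al., 2018; Deaner, 2022).

The closest work concerns panel models with feedback, which allow both dependences. Wooldridge (1997) and Chamberlain (2022) give moment conditions for multiplicative models. Bonhomme, Dano and Graham (2025) characterize all valid moment conditions for parametric outcome models, including the Poisson model, and point out that these need not identify the parameter. The moments in Section 2.3 are of this type, and are also related to the reference population method of Richardson and Tchetgen Tchetgen (2022). To our knowledge, identification for every assignment mechanism is new even for proportional effects, as are the minimax rates.

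We borrow three further ideas. Our outcome assumption is the rank invariance of Chernozhukov and Hansen (2005), whose results need an instrument and a rank condition on assignment. Assumption 1(b) is akin to the copula stability of Callaway and Li (2019). Iterates of monotone maps were used for identification with discrete instruments by Torgovitsky (2015) and D'Haultfœuille and Février (2015).

## 2 Method

We observe $n$ independent copies of $(Z,X,R,Y)$. Here $X$ is the event count in a baseline window, $R\in\{0,1\}$ is the treatment, and $Y=Y^{(R)}$. The count $X$ is not part of $Z$. Let $U>0$ be the unobserved activity during follow-up, with an arbitrary distribution given $Z$. Write $I_r=I(R=r)$, and call

$$\pi(u,x,z)=P(R=1\mid U=u,X=x,Z=z)$$

the assignment mechanism.

**Assumption 1 (baseline counts).** A specified one of the following holds.

(a) *Persistent activity.* $X\mid U,Z\sim\mathrm{Pois}(U)$.

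(b) *Stationary activity.* We also observe the count $X^-$ in the window before baseline. The activity $U^-$ in the baseline window satisfies $X\mid X^-,U^-,Z\sim \mathrm{Pois}(U^-)$. Given $Z=z$, the pairs $(X^-,U^-)$ and $(X,U)$ have the same law, and this law is complete: for bounded $h$,

$$E\{h(U)\mid X\}=0\ \text{ a.s.}\quad\Longrightarrow\quad h(U)=0\ \text{ a.s.}\tag{1}$$

Under (a), property (1) is automatic. Under (b), it concerns the disease process and not the assignment. For example, it holds if the counts are conditionally independent Poisson variables and log activity is a stationary Gaussian sequence with nonzero lag-one correlation.

**Assumption 2 (outcomes).** $Y^{(r)}\mid U,X,R,Z\sim\mathrm{Pois}\{m_r(U,Z)\}$ and $E\,Y^{(r)}<\infty$. Each $m_r(\cdot,z)$ is an unknown, positive, strictly increasing function.

**Assumption 3 (positivity).** $0<P(R=1\mid U,Z)<1$ almost surely.

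Assumption 2 allows an unknown time trend and effect modification by $U$. Negative binomial regression is the special case in which $U$ is gamma and $m_r$ is proportional to $u$. Assumption 3 does not condition on $X$, so it permits deterministic rules such as $R=I(X\ge2)$.

### 2.1 Effect of hidden confounding on the estimated CATE

Let $U$ be standard exponential, let Assumption 1(a) hold, and let $m_0(u)=m_1(u)=u$. Treatment therefore has no effect on anyone. Take $\pi(u,x)=1-2^{-x}e^{-u}$.

The crude rate ratio is $7/2$. Dividing it by the baseline rate ratio $23/3$ gives a prior event rate ratio of $0.46$. Exact adjustment for the baseline count gives

$$\frac{E(Y\mid X=x,R=1)}{E(Y\mid X=x,R=0)}=1+\frac{1}{2(1-2\cdot3^{-x-1})},$$

which equals $2.50$, $1.64$ and $1.54$ for $x=0,1,2$. An analysis that assumes unconfoundedness thus reports strong effect modification by earlier relapses. Any large validation sample from the same population will confirm it.

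### 2.2 Identification

**Theorem 1.** *Under Assumptions 1–3, the law of the observed data determines the joint law of $(Z,U,X,R)$, and determines $m_0$ and $m_1$ almost everywhere with respect to the law of $(U,Z)$. In particular, for every assignment mechanism, the following are identified:*

- *the CATE $D(z)$;*
- *the law of each $Y^{(r)}$ given $(Z,X,R)$;*
- *the patient-level rate ratio $m_1(u,z)/m_0(u,z)$;*
- *the mechanism $\pi(u,x,z)$.*

The proof is in the Appendix. To see the idea, note that the data reveal the distribution of event rates within each arm, but not how the two arms line up on the scale of $U$. A wrong alignment relabels a patient's activity as $T_R(U)$, for two increasing maps $T_0$ and $T_1$. It escapes detection if the relabeling preserves the law of $(X,U)$. Since $\pi$ is an arbitrary function of both variables, one would expect some $\pi$ to achieve this.

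However, the orbit of $T_R(U)$ under $T_1\circ T_0^{-1}$ is the same for both values of $R$, so assignment cannot affect it. Completeness forces it to be the orbit of $U$, and monotonicity then forces $T_R(U)=U$.

**Corollary 1.** *Consider one stratum of $Z$ under Assumptions 1(a) and 2. Suppose that, for a known $M$, we have $U\in[1/M,M]$ and $P(R=r\mid U)\ge 1/M$, and that the values and difference quotients of $m_r$ on $[1/M,M]$ lie in $[1/M,M]$. Choose the model of this kind whose law for $(X,R,Y)$ is closest in total variation to the empirical law. The resulting estimator of $D$ is uniformly consistent.*

**Remark 1 (three treatments).** Theorem 1 fails with three arms. Under Assumption 1(a), let $\log U$ have a positive density $f_x$ given $X=x$. Assign $R\in\{-1,0,1\}$ by

$$P(R=\pm1\mid \log U=v,X=x)=\tfrac13\min\{1,f_x(v\pm1)/f_x(v)\}.$$

This is a Metropolis step, so $(X,Ue^R)$ has the law of $(X,U)$. Activity $U$ with $m_r(u)=u$ and activity $Ue^R$ with $m_r(u)=e^{-r}u$ then generate the same data. Under Assumption 1(a), identification returns for any number of arms if every $P(R=r\mid U,X,Z)$ is bounded away from zero (see the Appendix).

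**Remark 2 (monotonicity).** Monotonicity of $m_r$ cannot be weakened to injectivity. Let $U$ take two values with unequal probabilities, and let $\pi(u,x)=P(U\ne u\mid X=x)$. The two values are equally likely given $X$ and $R=1$. Exchanging the two values of $m_1$ therefore changes $D$ but not the data.

**Remark 3 (other outcomes).** Apart from giving (1), the Poisson law is used only to recover the laws of $(X,U)$ and $(X,R,m_R(U))$. The theorem therefore also covers an event time with hazard $m_r(U)$, observed up to a fixed horizon.

For a continuous outcome measured at three times, no parametric assumption is needed. Let $Y^{(r)}=m_r(U)$ with $U$ uniform, and suppose that $(X,U)$ satisfies (1) and has the same copula as $(X^-,X)$. Both laws are then known directly. Under positivity, the same proof identifies both potential outcome distributions, even if treatment depends on the future outcomes.

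### 2.3 Training

For faster estimation we let the treatments act proportionally on the activity. The first approach restricts only the mean of the outcome and handles general covariates. The second uses the Poisson law of the outcome and places no condition on assignment.

#### 2.3.1 Contrast Regression Approach

Here we replace Assumptions 2 and 3 by the following, and we do not use (1).

**Assumption 4 (proportional means).** $E(Y^{(r)}\mid U,X,R,Z)=\theta_r(Z)\,U$ for unknown positive functions $\theta_0,\theta_1$.

Then $D=\theta_1/\theta_0$. Put $H=X(X-1)$ under Assumption 1(a) and $H=X^-X$ under Assumption 1(b). In both cases

$$E(X\mid Z)=E(U\mid Z)=:\lambda(Z),\qquad E(H\mid Z)=E(XU\mid Z).$$

The nuisance functions are $\nu(z)=E(H\mid Z=z)/\lambda(z)$ and $g_r(z)=E(I_rY\mid Z=z)/\lambda(z)$, which involve only observed variables. Define the pseudo-outcomes

$$\phi_r=(2r-1)\big[I_rY\{X-\nu(Z)\}-g_r(Z)\{H-\nu(Z)X\}\big],$$

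and let $\kappa(z)=E[RU\{X-\nu(z)\}\mid Z=z]$. Because $E[U\{X-\nu(Z)\}\mid Z]=0$,

$$E(\phi_r\mid Z)=\kappa(Z)\,\theta_r(Z),\qquad r=0,1.\tag{2}$$

The assignment mechanism enters only through the common factor $\kappa$, which cancels from the ratio. In Section 2.1 both means equal $32/125$, giving the correct ratio of one.

If $\bar\phi_r$ is built from other functions $\bar\nu$ and $\bar g_r$, expanding the same expectation gives

$$E(\bar\phi_r-\phi_r\mid Z)=(2r-1)\,\lambda\,(\nu-\bar\nu)(g_r-\bar g_r).\tag{3}$$

Now suppose that $D(z)=\exp(\delta_0^\top\tilde z)$, where $\tilde z=(1,z^\top)^\top$. Compute $\hat\phi_{ri}$ by cross-fitting with a fixed number of folds (Chernozhukov et al., 2018), and solve

$$S_n(\delta)=n^{-1}\sum_{i=1}^n\tilde Z_i\big(\hat\phi_{1i}e^{-\delta^\top\tilde Z_i}-\hat\phi_{0i}\big)=0.$$

**Assumption 5.**

(a) $E(X^4+Y^4+H^2\mid Z)$, $\nu$, $g_r$, $\hat\nu$ and $\hat g_r$ are bounded by a constant.

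(b) In the $L_2(P)$ norm, $\|\hat\nu-\nu\|+\|\hat g_r-g_r\|=o_P(1)$ and $\|\hat\nu-\nu\|\,\|\hat g_r-g_r\|=o_P(n^{-1/2})$.

(c) $Z$ is bounded, $\delta_0$ is interior to a compact set $\Omega$, $\kappa\ge0$, and $A=E(\kappa\theta_0\tilde Z\tilde Z^\top)$ is nonsingular.

**Theorem 2.** *Under Assumptions 1, 4 and 5, $S_n$ has a root in $\Omega$ with probability tending to one. Any such root satisfies*

$$\sqrt n(\hat\delta-\delta_0)\rightsquigarrow N(0,A^{-1}BA^{-1}),\qquad B=E\{\tilde Z\tilde Z^\top(\phi_1e^{-\delta_0^\top\tilde Z}-\phi_0)^2\}.$$

*If Assumption 5(b) is replaced by consistency of either $\hat\nu$ or $(\hat g_0,\hat g_1)$, then $\hat\delta$ is consistent.*

By (2), the conditions on $\kappa$ can be checked from observed data. They also follow from confounding by indication. Call assignment *monotone* if $\pi$ is nondecreasing in $u$ and in $x$. Fix $z$, impose Assumption 1(a), and put $\pi^+(u)=E\{\pi(u,X+1)\mid U=u\}$. The Poisson identity $E(RX\mid U)=U\pi^+(U)$ and the equality $E\{U(U-\nu)\}=0$ give

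$$\kappa=E\big[U(U-\nu)\{\pi^+(U)-\pi^+(\nu)\}\big]+\nu\,E\big[U\{\pi(U,X+1)-\pi(U,X)\}\big].$$

Under monotone assignment both terms are nonnegative, and both vanish only if $\pi(U,X)$ is almost surely constant. Hence $\kappa(z)>0$ unless treatment is randomized at $z$. The last expectation equals $E(RX)-E(RU)$, so we also have

$$0\le E(RX)-E(RU)\le\kappa/\nu.\tag{4}$$

#### 2.3.2 Generating Function Approach

Now work within a stratum in which $m_r(u)=\theta_ru$. Covariates that affect only activity or assignment can be ignored under Assumption 1(a). Suppose that $a_r^*=1/\theta_r\in(1/M,M)$ for a known $M>1$. For $a=(a_0,a_1)\in[1/M,M]^2$ and $(s,t)\in[0,1]\times[0,1/M]$, define

$$\psi_a(s,t)=s^X(1-ta_R)^Y-\begin{cases}(s-t)^X&\text{under Assumption 1(a)},\\ s^{X^-}(1-t)^X&\text{under Assumption 1(b).}\end{cases}$$

Let $F_n(a)$ be the sample mean of $\psi_a$, and let $\|\cdot\|$ be the $L_2$ norm on the rectangle. This is a continuum of moments in the sense of Carrasco and Florens (2000). The estimator has three steps:

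1. Compute the crude estimates $\tilde a_r=\bar X/\bar Y_r$, truncated to $[1/M,M]$. Here $\bar X$ is the overall baseline mean and $\bar Y_r$ is the outcome mean in arm $r$.
2. If $\|F_n(\tilde a)\|\le n^{-1/4}$, set $\hat a=\tilde a$. Otherwise let $\hat a$ minimize $\|F_n(a)\|$.
3. Report $\hat D=\hat a_0/\hat a_1$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $m_r(u)=\theta_ru$ and $EU^2<\infty$. For every assignment mechanism with $0<P(R=1)<1$, $\sqrt n(\hat D-D)$ converges weakly to a centered Gaussian law.*

The proof shows that these moments have a singular derivative under exactly one kind of mechanism, complete randomization. That is a case in which the crude estimate is valid.

### 2.4 Validation

Let $\hat D(z)$ be any score built on a training set, and let $S_c=\{z:\hat D(z)\ge c\}$. The validation curve of Yadlowsky et al. plots the rate ratio within $S_c$. Theorem 1 identifies this curve. Under Assumption 4, a reweighted version is easy to estimate:

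$$AD_\kappa(c)=\frac{E\{\phi_1I(Z\in S_c)\}}{E\{\phi_0I(Z\in S_c)\}}.$$

**Corollary 2.** *Let Assumptions 1, 4 and 5(a) hold with $\kappa\ge0$, and consider those $c$ for which the denominator is positive. Then, with $w=\kappa/\lambda$,*

$$AD_\kappa(c)=\frac{E\{w(Z)Y^{(1)}\mid Z\in S_c\}}{E\{w(Z)Y^{(0)}\mid Z\in S_c\}}.$$

*If $D$ is constant, the curve is flat for every score. If $\hat D=D$, it is nondecreasing and at least $c$. Under Assumption 5(b), its cross-fitted sample version is $\sqrt n$-consistent and asymptotically normal at each $c$.*

A sloping curve is therefore evidence of real heterogeneity, even when activity is an unrecorded confounder.

## 3 Minimax Rates

Theorem 3 holds at each fixed mechanism. We now ask what can be guaranteed uniformly. In one stratum, let $\mathcal P$ be the set of models that satisfy Assumptions 1(a) and 4 with

$$\theta_r\in[1/M,M],\qquad E(I_rU)\ge1/M,\qquad E(X^4+Y^4)\le M.$$

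Let $\mathcal P_{\rm mon}(k)$ be the subset with monotone assignment and $\kappa\in[k/2,2k]$. Let $\mathcal P_{\rm all}$ be the subset with $U\in[1/M,M]$ and unrestricted assignment. Write $\mathcal R_n(\mathcal Q)=\inf_{\hat D}\sup_{\mathcal Q}E|\hat D-D|$.

**Theorem 4.** *There are absolute constants $M_0$ and $k_0>0$ such that the following hold for $M\ge M_0$, with implied constants depending only on $M$.*

*(i) For $0\le k\le k_0$,*

$$\mathcal R_n\{\mathcal P_{\rm mon}(k)\}\asymp n^{-1/2}+\min\{k,\ n^{-1/2}/k\}.$$

*One estimator attains the upper bound for all $k\ge0$. Over all monotone mechanisms in $\mathcal P$, the minimax rate is $n^{-1/4}$.*

*(ii) For large $n$, $\mathcal R_n(\mathcal P_{\rm all})\asymp(\log\log n/\log n)^{1/2}$.*

Under confounding by indication, both strong selection and no selection permit the parametric rate. The hardest studies are those that are almost randomized. The exponent $1/4$ is familiar from models with singular information (Rotnitzky et al., 2000). The lower bound in (i) uses Poisson outcomes, so the convergence in Theorem 3 cannot be uniform.

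## 4 Discussion

For a comparison of two treatments, assumptions about how physicians decide can be replaced, apart from positivity, by assumptions about the disease. The influence of earlier events on treatment invalidates before–after comparisons, but here it is a source of information.

The assumptions about the disease are substantive. Hidden confounding must act through a scalar activity, and treatment must preserve the ordering of patients by that activity. The baseline model must hold in the analyzed cohort, so entry should not be triggered by the baseline count. If relapses determine who starts either of two drugs, the patients who start neither form a third arm, and Remark 1 applies.

Our results are theoretical, and we have not reanalyzed the registry. Theorems 2–4 assume proportional effects. For general increasing $m_r$ we have proved identification and consistency, and the optimal rate remains open.

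## Appendix: Proof of Theorem 1

The main step is the following lemma.

**Lemma 1.** *Let $(X,U)$ satisfy (1), and let $R\in\{0,1\}$ have any joint law with $(X,U)$. Let $T_0$ and $T_1$ be strictly increasing real functions on a Borel set $\mathcal U$ with $P(U\in\mathcal U)=1$, and put $V=T_R(U)$. If $(X,V)$ has the same law as $(X,U)$, then $V=U$ almost surely.*

*Proof.* Let $G$ be the law of $U$. We use the fact that an injective Borel map on $\mathbb R$ sends Borel sets to Borel sets.

*Step 1: orbits.* The map $\tau=T_1\circ T_0^{-1}$ is a strictly increasing bijection from $T_0(\mathcal U)$ to $T_1(\mathcal U)$. The orbit of $v\in\mathbb R$ consists of $v$ and all iterates $\tau^j(v)$, $j\in\mathbb Z$, that are defined. The orbits partition $\mathbb R$.

Each orbit is a monotone sequence in $j$, since applying $\tau$ or $\tau^{-1}$ preserves the order of two consecutive terms. For $u\in\mathcal U$, the points $T_0(u)$ and $T_1(u)$ are consecutive terms of one orbit. Hence no point of that orbit lies strictly between them.

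*Step 2: removing the assignment.* For an open interval $J$ with rational endpoints, let $S_J=\bigcup_j\tau^j(J)$ be the union of the orbits that meet $J$. This is a Borel set, and it contains $T_0(u)$ if and only if it contains $T_1(u)$. Whatever the value of $R$, therefore,

$$I(V\in S_J)=I\{T_0(U)\in S_J\}.$$

Put $h(u)=I\{T_0(u)\in S_J\}-I(u\in S_J)$. Then

$$E\{h(U)\mid X\}=P(V\in S_J\mid X)-P(U\in S_J\mid X)=0,$$

so $h=0$ $G$-almost everywhere by (1). There are countably many $J$. Hence there is a set $\mathcal U_0\subset\mathcal U$ with $G(\mathcal U_0)=1$ such that

$$w\in S_J\iff T_0(w)\in S_J\qquad\text{for all }w\in\mathcal U_0\text{ and all }J.$$

Suppose that some $w\in\mathcal U_0$ lay strictly between $T_0(w)$ and $T_1(w)$. Choose $J$ containing $w$ and lying strictly between these two points. Then $w\in S_J$, while $T_0(w)\notin S_J$ by Step 1. This is a contradiction. So for every $w\in\mathcal U_0$, the values $T_0(w)$ and $T_1(w)$ are either both at least $w$ or both at most $w$.

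*Step 3: no mass crosses $w$.* Fix $w\in\mathcal U_0$. In the first case, $U>w$ implies $V>T_R(w)\ge w$. In the second case, $U\le w$ implies $V\le T_R(w)\le w$. Since $U$ and $V$ have the same law, either inclusion of events gives

$$I(U\le w)=I(V\le w)\quad\text{a.s.}$$

Integrating over $w$ with respect to $G$ and applying Fubini's theorem, we obtain $\bar G(U)=\bar G(V)$ almost surely, where $\bar G(u)=G([u,\infty))$.

Let $\mathcal N$ be the set of $u$ such that $G([u,u+\epsilon))=0$ for some $\epsilon>0$. It consists of the complement of the support of $G$ and countably many endpoints of gaps, each of mass zero. Thus $G(\mathcal N)=0$. If $U\ne V$ and $\bar G(U)=\bar G(V)$, then $\min(U,V)\in\mathcal N$. This event has probability zero, because both variables have law $G$. ∎

*Proof of Theorem 1.* We condition on $Z=z$ throughout. If $W$ is discrete and $N\mid W,\Lambda\sim\mathrm{Pois}(\Lambda)$, then

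$$E\{I(W=w)(1-t)^N\}=E\{I(W=w)e^{-t\Lambda}\},\qquad 0\le t\le1.$$

A finite signed measure on $[0,\infty)$ is determined by its Laplace transform on an interval. So the law of $(W,N)$ determines that of $(W,\Lambda)$.

Under Assumption 1(a), this recovers the law of $U$ and hence that of $(X,U)$. Property (1) also follows, because $E\{h(U)\mid X\}=0$ implies

$$E\{h(U)e^{-tU}\}=E\{h(U)(1-t)^X\}=0.$$

Under Assumption 1(b), we recover the law of $(X^-,U^-)$, which is that of $(X,U)$. In both cases Assumption 2 lets us recover the law of $(X,R,m_R(U))$.

Consider a second model, marked by primes, with the same observed law. We have shown that

$$(X',U')\overset d=(X,U),\qquad (X',R',m'_{R'}(U'))\overset d=(X,R,m_R(U)).\tag{5}$$

In particular, $m_R(U)$ lies in the range of $m'_R$ almost surely. Let $\mathcal U$ be the Borel set of $u$ for which $m_r(u)$ lies in the range of $m_r'$ for both $r$. Assumption 3 gives $P(U\in\mathcal U)=1$.

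On $\mathcal U$, the maps $T_r=(m_r')^{-1}\circ m_r$ are strictly increasing. By (5),

$$(X,R,T_R(U))\overset d=(X',R',U'),\qquad (X,T_R(U))\overset d=(X,U).$$

Lemma 1 gives $T_R(U)=U$ almost surely. Hence $(X,R,U)\overset d=(X',R',U')$. By Assumption 3 again, $m_r(U)=m'_r(U)$ almost surely for both $r$. Every quantity in the theorem is a functional of these objects. ∎

*Proof of Corollary 1.* Give the laws of $(U,X,R)$ the weak topology and the functions $m_r$ the uniform topology. The laws are tight. The restrictions on them say that, for all continuous $f\ge0$,

$$E\{f(U)I(X=x)\}=E\{f(U)e^{-U}U^x/x!\},\qquad E\{f(U)I_r\}\ge Ef(U)/M.$$

These restrictions are closed, so the class is compact by the Prokhorov and Arzelà–Ascoli theorems.

Both $D$ and each probability $P(X=x,R=r,Y=y)$ are continuous on the class. By Scheffé's lemma the observed law is continuous in total variation. Theorem 1 and compactness make $D$ a uniformly continuous function of the observed law. Finally, the empirical law converges in total variation, uniformly over a tight family on a countable set. ∎

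*Proof of the last claim in Remark 1.* Define $T_r$ and $V$ as above, and let $\eta>0$ bound the assignment probabilities from below. Since $(X,V)\overset d=(X,U)$, for all $w>0$, $x$ and $r$,

$$\eta\int_{\{u>w,\ T_r(u)\le w\}}\frac{u^xe^{-u}}{x!}\,dG(u)\le P(X=x,\,U>w\ge V)=P(X=x,\,V>w\ge U)\le\frac{w^x}{x!}.$$

Divide by $w^x/x!$ and let $x\to\infty$. The domain of integration must be $G$-null. Taking all rational $w$ gives $V\ge U$, and equality of laws gives $V=U$. ∎

## Supplementary Materials

Below, $C$ denotes a constant that may change from line to line.

### S1 Proofs of Theorem 2 and Corollary 2

Let $f$ be bounded. Consider the average of $f(Z_i)(\hat\phi_{ri}-\phi_{ri})$ over one fold, conditional on the other folds. By (3), its mean is at most $C\|\hat\nu-\nu\|\|\hat g_r-g_r\|$ in absolute value. By Assumption 5(a), its variance is at most $Cn^{-1}(\|\hat\nu-\nu\|^2+\|\hat g_r-g_r\|^2)$. Hence

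$$n^{-1}\sum_if(Z_i)(\hat\phi_{ri}-\phi_{ri})=o_P(n^{-1/2}).\tag{6}$$

If only one of the two nuisance components is consistent, the left side is $o_P(1)$.

In either case $S_n$ and its derivative converge in probability to

$$s(\delta)=E\big[\tilde Z\kappa\theta_0\{e^{(\delta_0-\delta)^\top\tilde Z}-1\}\big]$$

and its derivative. The convergence is uniform on $\Omega$, because both functions are Lipschitz with $O_P(1)$ constants.

Assumption 5(c) gives $(\delta_0-\delta)^\top s(\delta)>0$ for $\delta\ne\delta_0$. So every root in $\Omega$ is consistent. Also, $S_n$ is a gradient field, and with probability tending to one it points inward on a small sphere around $\delta_0$. Its potential then has a maximum inside the sphere, which is a root.

Since $s'(\delta_0)=-A$, a Taylor expansion and (6) give

$$\sqrt n(\hat\delta-\delta_0)=A^{-1}n^{-1/2}\sum_i\tilde Z_i(\phi_{1i}e^{-\delta_0^\top\tilde Z_i}-\phi_{0i})+o_P(1).$$

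The central limit theorem completes the proof of Theorem 2.

For Corollary 2, the formula follows from (2) and $E(Y^{(r)}\mid Z)=\lambda\theta_r$. It shows that $AD_\kappa(c)$ is the average of $D$ over $S_c$ with weights $\kappa\theta_0\ge0$. This gives flatness when $D$ is constant. When $\hat D=D$, all averaged values are at least $c$, and raising $c$ removes the smallest ones, as in Theorem 2 of Yadlowsky et al. Asymptotic normality follows from (6) with $f=I_{S_c}$ and the delta method. ∎

### S2 Proof of Theorem 3

Let $F(a)=E\psi_a$. The Poisson generating function gives, under either part of Assumption 1,

$$F(a)(s,t)=E(s^Xe^{-ta_R\theta_RU})-E(s^Xe^{-tU}).$$

If $F(a)=0$, uniqueness of power series and Laplace transforms gives $(X,a_R\theta_RU)\overset d=(X,U)$. Lemma 1 with $T_r(u)=a_r\theta_ru$ gives $a_R\theta_R=1$. Both arms have positive probability, so $a^*$ is the only zero of $F$.

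The first and second derivatives of $\psi_a$ in $a$ are bounded by $Y$ and $Y^2$, which are integrable. So $F_n$ and its derivative converge to $F$ and its derivative, uniformly in $a$. The minimizer $\check a$ of $\|F_n\|$ is therefore consistent. Since $|\psi_a|\le2$, we also have $\|F_n(a^*)\|=O_P(n^{-1/2})$.

The partial derivatives of $F$ at $a^*$ are

$$\dot F_r(s,t)=-t\theta_rE(I_rUs^Xe^{-tU}).$$

Suppose that $b_0\dot F_0+b_1\dot F_1=0$. Uniqueness of the transforms gives

$$b_0\theta_0\{1-\pi(U,X)\}+b_1\theta_1\pi(U,X)=0\quad\text{a.s.}$$

If $\pi(U,X)$ is not constant, this forces $b_0=b_1=0$. The Gram matrix $\Gamma$ of $\dot F=(\dot F_0,\dot F_1)$ is then nonsingular. Expanding the first-order conditions $\langle\partial_rF_n(\check a),F_n(\check a)\rangle=0$ gives

$$\sqrt n(\check a-a^*)=-\Gamma^{-1}\sqrt n\,\langle\dot F,F_n(a^*)\rangle+o_P(1),$$

which is asymptotically centered normal.

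Let $a^\dagger$ be the probability limit of $\tilde a$. There are two cases.

- If $a^\dagger=a^*$, then $\tilde a$ is asymptotically normal about $a^*$ and $\|F_n(\tilde a)\|=O_P(n^{-1/2})$. So $\hat a=\tilde a$ with probability tending to one.
- If $a^\dagger\ne a^*$, then $\|F_n(\tilde a)\|\to\|F(a^\dagger)\|>0$, so $\hat a=\check a$ with probability tending to one. Here $\pi$ is not constant, since a constant $\pi$ gives $E(Y\mid R=r)=\theta_rEX$ and hence $a^\dagger=a^*$.

In both cases the delta method gives the result. ∎

### S3 Proof of Theorem 4

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). Suppose that two models have $n$-sample laws with Kullback–Leibler divergence at most $C$, or total variation distance at most $1/2$. Then the minimax risk is at least a positive constant times the difference between their values of $D$. Write $y_r=E(I_rY)$ and $\sigma_r=2r-1$.

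**Upper bound in (i).** Put

$$q=\frac{E(RU)}\lambda,\quad \tilde q=\frac{E(RX)}\lambda,\quad b=\tilde q-q,\quad \nu_r=\frac{E(I_rXY)}{y_r},\quad\Delta=\nu_1-\nu_0.$$

Assumption 4 gives $\nu_r=E(I_rXU)/E(I_rU)$. Therefore

$$D=\frac{y_1(1-q)}{y_0\,q},\qquad \nu=\nu_0+q\Delta,\qquad\kappa=\lambda q(1-q)\Delta.$$

On $\mathcal P$, the quantities $\lambda,\nu,y_r,q,1-q$ are bounded above and away from zero. Hence $\Delta\asymp\kappa$. By these identities and (4),

$$b\Delta=N:=\nu_0+\tilde q\Delta-\nu,\qquad 0\le b\le\min(1,\Delta/\nu).$$

The quantities $y_r,\tilde q,\Delta,N$ and $\Delta/\nu$ are Lipschitz functions of the means of $X$, $H$, $RX$, $I_rY$ and $I_rXY$. Estimate them by plugging in sample means, truncated to the ranges allowed by $\mathcal P$. Their largest error $e$ satisfies $Ee\le Cn^{-1/2}$.

Let $\hat b$ be $\hat N/\hat\Delta$ truncated to $[0,|\hat\Delta|/\hat\nu]$, with $\hat b=0$ if $\hat\Delta=0$. We always have $|\hat b-b|\le\Delta/\nu+e$, which is at most $Ce$ when $e\ge\Delta/2$. When $e<\Delta/2$, we have $|\hat N/\hat\Delta-b|\le4e/\Delta$, and truncation adds at most $e$. Thus

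$$|\hat b-b|\le C\{e+\min(\Delta,e/\Delta)\}.$$

Estimate $q$ by subtracting $\hat b$ from the estimate of $\tilde q$ and truncating to the allowed range. Substituting into the formula for $D$ and taking expectations proves the bound.

**Lower bound in (i).** Let $\epsilon=k/2$ and let $J\in\{0,1\}$ be a fair coin. Given $J=j$, let $U$ be exponential with rate $\beta_j=2e^{-\sigma_j\epsilon}-1$, and let $X\mid U,J\sim\mathrm{Pois}(U)$. Then $P(J=1\mid U=u)$ is nondecreasing in $u$. Writing $\rho_j(x)=P(J=j\mid X=x)$, we have

$$\mathrm{logit}\,\rho_1(x)=\log(\beta_1/\beta_0)+2\epsilon(x+1).$$

So $\rho_1$ is nondecreasing and $|1-2\rho_j(x)|\le C\epsilon(1+x)$.

For $t\in[0,1]$, define a model $P_t$ as follows. With probability $1-t$ set $R=J$, and otherwise draw $R$ afresh from $\mathrm{Bernoulli}\{\rho_1(X)\}$. Let $Y^{(r)}\sim\mathrm{Pois}(e^{\sigma_rt\epsilon}U)$. Assignment is monotone, the law of $(X,R)$ does not depend on $t$, and $D=e^{2t\epsilon}$.

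Given $X=x$ and $J=j$, the activity is gamma with shape $x+1$ and scale $e^{\sigma_j\epsilon}/2$. It follows that

$$P_t(Y=y\mid x,r)=E\,\gamma(\sigma_r\epsilon+\sigma_r\epsilon\xi),\qquad\gamma(\ell)=\binom{x+y}{y}\frac{(e^\ell/2)^y}{(1+e^\ell/2)^{x+y+1}},$$

where $\xi=t-2$ with probability $t\rho_{1-r}(x)$ and $\xi=t$ otherwise. Thus $|\xi|\le2$, $|E\xi|\le Ct\epsilon(1+x)$ and $E\xi^2\le5t$.

Put $v=1+x+y$. The first two derivatives of $\log\gamma$ are bounded by $v$. A second-order Taylor expansion of $\gamma$ at $\sigma_r\epsilon$ gives, for the observed data,

$$|dP_t/dP_0-1|\le Ct\epsilon^2v^2e^{2\epsilon v}.$$

Under $P_0$, $X+Y$ is a mixture of two geometric variables with means near 2. So for small $k_0$ we have $\chi^2(P_t,P_0)\le Ct^2\epsilon^4$.

Under $P_0$, we have $\nu=2+O(\epsilon^2)$ and $\kappa=\beta_1^{-2}-\nu/(2\beta_1)=2\epsilon+O(\epsilon^2)$. The same expansion holds under $P_t$, because $\theta_1\kappa=E\{RY(X-\nu)\}$ changes by $O(\epsilon^2)$ and $\theta_1=1+O(\epsilon)$. Hence every $P_t$ lies in $\mathcal P_{\rm mon}(k)$ for suitable $M_0$ and $k_0$.

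Taking $t=\min(1,n^{-1/2}\epsilon^{-2})$ gives a lower bound of order $\min(k,n^{-1/2}/k)$. Multiplying $\theta_1$ in $P_0$ by $1+n^{-1/2}$ leaves $\kappa$ unchanged, has $n$-sample divergence at most $C$, and gives the term $n^{-1/2}$.

**Upper bound in (ii).** Let $p_x=P(X=x)$. The formula of Robbins (1956) gives

$$u_x:=E(U\mid X=x)=(x+1)p_{x+1}/p_x,\qquad \mathrm{var}(U\mid X=x)=u_x(u_{x+1}-u_x).$$

Telescoping yields $\sum_x\mathrm{var}(U\mid X=x)\le M^2$. For an integer $L$, define

$$\alpha_r=L^{-1}\sum_{x<L}E(I_rY\mid X=x),\qquad \zeta_r=L^{-1}\sum_{x<L}P(R=r\mid X=x)\,u_x.$$

Then $\zeta_0+\zeta_1\ge1/M$. By the Cauchy–Schwarz inequality,

$$|\alpha_r/\theta_r-\zeta_r|=\Big|L^{-1}\sum_{x<L}\mathrm{cov}(I_r,U\mid X=x)\Big|\le M/\sqrt L.$$

Take $L=\lfloor\log n/(20\log\log n)\rfloor$. For large $n$ and $x\le L$, we have $p_x\ge e^{-M}M^{-L}/L!\ge n^{-1/10}$. The sample means of $I_rI(X=x)$ and $I_rYI(X=x)$ have variances summing to at most $C/n$. With probability at least $1-Cn^{-1/3}$, they are therefore all within $n^{-1/3}$ of their expectations. On this event the plug-in estimates $\hat\alpha_r$ and $\hat\zeta_r$ have error at most $n^{-1/5}$.

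Choose the arm $r$ with the larger $\hat\zeta_r$. Then $\hat\alpha_r/\hat\zeta_r$ estimates $\theta_r$ with error at most $C/\sqrt L$. For the other arm use

$$\theta_{1-r}=y_{1-r}/(\lambda-y_r/\theta_r),$$

whose denominator equals $E(I_{1-r}U)\ge1/M$. Truncating the estimated ratio to $[M^{-2},M^2]$ gives risk at most $C/\sqrt L$.

**Lower bound in (ii).** Take $L=\lceil3\log n/\log\log n\rceil$. Let $U=e^{J/L}$, where

$$P(J=j)\propto\binom Lj\exp(e^{j/L}),\qquad j=0,\dots,L.$$

Given $X=x\le L$, the variable $J$ is binomial with $L$ trials and success probability in $[1/2,3/4]$. Let $W$ be the difference of two independent copies of this binomial. By Hölder's inequality,

$$d_x:=E(|U-u_x|\mid X=x)\ge\frac{E|W|}{2L}\ge\frac{(EW^2)^{3/2}}{2L(EW^4)^{1/2}}\ge\frac{c_*}{\sqrt L}$$

for an absolute constant $c_*\in(0,1)$.

Put $h_x(u)=\mathrm{sgn}(u-u_x)-E\{\mathrm{sgn}(U-u_x)\mid X=x\}$ and $\epsilon=c_*/(12\sqrt L)$. In the first model, let $Y^{(r)}\sim\mathrm{Bernoulli}(U/6)$, so that $D=1$, and let

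$$\pi(u,x)=\frac12+\frac{\epsilon\,u_xh_x(u)}{2d_x}\,I(x\le L)\in[\tfrac14,\tfrac34].$$

For $x\le L$, this gives $P(R=1\mid X=x)=1/2$ and $E(U\mid X=x,R=r)=(1+\sigma_r\epsilon)u_x$.

In the second model, let $\pi=1/2$ and $Y^{(r)}\sim\mathrm{Bernoulli}\{(1+\sigma_r\epsilon)U/6\}$, so that $D\ge1+2\epsilon$. Both models lie in $\mathcal P_{\rm all}$, and their observed laws coincide on $\{X\le L\}$. For large $n$,

$$P(X>L)\le e^{L+1}/(L+1)!\le n^{-2}.$$

The $n$-sample laws are therefore within $1/n$ in total variation. The minimax risk is at least a constant times $\epsilon\asymp(\log\log n/\log n)^{1/2}$. ∎
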